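# The Price of Determinism under Targeted Poisoning: Exact Approximation Factors from Concentration and Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

In an instance-targeted poisoning attack, the adversary sees the training set and the test example, and then replaces an $\eta$ fraction of the training set. Under such attacks, a deterministic learner can match the error $\mathsf{OPT}$ of the best hypothesis only up to a multiplicative factor. For binary classification, Hanneke, Karbasi, Mahmoody, Mehalel and Moran (NeurIPS 2022) placed the best factor between $2$ and a universal constant, and left its value open. We show that it is $2$. For every $\varepsilon>0$, every class of VC dimension $d$ has a deterministic learner whose error under attack is at most $(2+\varepsilon)\mathsf{OPT}+O(d\eta/\varepsilon^2)$. With $r$ random bits, the best factor is exactly $1+2^{-r}$, whether or not the adversary sees the bits.

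We then determine the best factor for every learnable problem with a bounded loss and a closed class of allowed outputs. For all budgets between $\omega(\sqrt n)$ and $o(n)$, where $n$ is the sample size, it equals the cost of rounding a mixture of hypotheses to a single output. This gives the dual Helly number for proper classification, $d+2$ for proper learning of halfspaces in $\mathbb R^d$, $1+1/k$ for lists of $k$ labels, and $k+1$ for rank-$k$ principal component analysis. For finite classes, we also show that determinism costs nothing at budgets $o(\sqrt n)$.

## 1 Introduction

An agnostic learner receives a sample $S$ of $n$ examples from an unknown distribution $D$. It tries to predict almost as well as the best hypothesis in a class $\mathcal H$, whose error we denote by $\mathsf{OPT}$.

In *instance-targeted poisoning* [BNS+06, GKM21], an adversary sees both $S$ and the test example $(x,y)$. It then replaces up to $b=\eta n$ training examples in order to cause a mistake on $x$. The error of a learner $A$ becomes

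$$\Pr_{S,(x,y)}\big[A(S')(x)\ne y\text{ for some }S'\text{ that differs from }S\text{ in at most }b\text{ positions}\big].$$

Deterministic learners matter in this model because their predictions can be certified: whether $b$ replacements can change the prediction on $x$ depends only on $S$ and $x$. However, determinism has a cost.

Hanneke et al. [HKM+22] gave a deterministic learner with error $C\cdot\mathsf{OPT}+O(d\eta)$, where $d$ is the VC dimension and $C$ is a universal constant. They also proved that no deterministic learner achieves $C<2$, and left the best constant open. In contrast, randomized learners achieve factor $1$ with a vanishing additive term [CKMW25]. This leads to our main question.

> *By what factor must a deterministic learner exceed the optimal error under targeted poisoning, and which property of the learning problem determines this factor?*

**Related prior work.** Mahloujifar, Diochnos and Mahmoody [MDM19] used concentration of product measures to show that any non-negligible event over the output of a deterministic learner can be forced by replacing $\widetilde O(\sqrt n)$ examples. The lower bound of [HKM+22] combines concentration with an intermediate value argument for a class of two hypotheses. Our lower bound uses the same amplification step and extends their argument to arbitrary problems through Brouwer's theorem. Fixed-point arguments also appear in the study of replicability [CMY23].

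Voting over models trained on subsamples is a standard defense [LF21, GKM21, HKM+22] and a standard route to stable prediction [DF18, DF20]. For proper learning in the realizable case, [HKM+22] project a large majority back into the class, using the projection number of Bousquet et al. [BHMZ20]. Our rounding number extends this parameter to general losses and output classes. It is also an instance of *oblivious rounding* [FFT16].

Chornomaz et al. [CKMW25] proved that the optimal excess error of randomized learners is $\widetilde\Theta(\sqrt{d\eta})$. They also gave a monotone coupling that allows the random bits to be public, and we use a discrete version of it. Thresholding stable randomized predictors such as theirs gives factor $2$ with an additive term of order $\sqrt{d\eta}$, up to logarithms. This does not give the form $C\cdot\mathsf{OPT}+O(d\eta)$, which includes the optimal realizable rate. For untargeted noise, Blanc [Bla26] gives sharp separations between randomized and deterministic hypotheses.

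### 1.1 Our Results

Our first result determines the constant left open in [HKM+22]. See Theorem 5.1 for the formal statement.

**Theorem 1.1 (Informal).** *For every $C>2$, every class of VC dimension $d$ has a deterministic learner with error $C\cdot\mathsf{OPT}+O_C(d\eta)$ under targeted poisoning. If the learner may use $r$ random bits, the same holds for every $C>1+2^{-r}$, and it fails for every $C<1+2^{-r}$.*

**Arbitrary losses and output classes.** Suppose the learner must choose its output from a class $\mathcal G$. The *rounding number* is the smallest $c$ such that every mixture of hypotheses can be replaced by one $g\in\mathcal G$ whose loss on every example is at most $c$ times that of the mixture. This definition involves no sample and no adversary.

**Theorem 1.2 (Informal).** *For every learnable problem with a bounded loss and a closed output class, and every budget $\sqrt n\ll b\ll n$, the best factor achievable by deterministic learners equals the rounding number.*

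See Theorem 4.1 for the formal statement. The two theorems give the following exact values.

| Task | Best factor |
|---|---|
| Binary or multiclass classification, unrestricted output | $2$ |
| Binary classification with $r$ random bits | $1+2^{-r}$ |
| Classification with lists of $k$ labels | $1+1/k$ |
| Proper learning of a closed VC class | its dual Helly number |
| Proper learning of halfspaces in $\mathbb R^d$ | $d+2$ |
| Rank-$k$ principal component analysis | $k+1$ |

The lower bound works as follows. If a mixture cannot be rounded, then every output has an example on which it does much worse than the mixture. Running the learner on a sample from $D$ and recording this example defines a new distribution over examples. At a fixed point of this map, the learner fails on each example with probability at least that example's mass. Concentration of measure then lets the adversary force the failure on whichever example is being tested.

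**The threshold at $\sqrt n$.** The condition $b\gg\sqrt n$ is of the right order. For finite classes and $b\ll\sqrt n$, a deterministic proper learner achieves factor $1$ (Theorem 4.2).

**What remains open.** The best factors are infima. We do not determine whether $C=2$ itself is compatible with an additive term $O(d\eta)$. Our upper bounds are information theoretic, and we make no claim about running time.

## 2 Preliminaries

### 2.1 Learning Problems and Targeted Poisoning

A *learning problem* $(\mathcal Z,\mathcal H,\mathcal G,\ell)$ consists of a standard Borel space $\mathcal Z$ of examples, a benchmark class $\mathcal H$, a class $\mathcal G$ of allowed outputs, and a loss $\ell_g:\mathcal Z\to[0,1]$ for each $g\in\mathcal H\cup\mathcal G$. For a distribution $D$ over $\mathcal Z$, let

$$L_D(g)=\mathbb E_{z\sim D}\,\ell_g(z),\qquad \mathsf{OPT}_D=\inf_{h\in\mathcal H}L_D(h).$$

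In classification, $z=(x,y)$ and $\ell_g(z)=\mathbf 1[g(x)\ne y]$. The problem is *proper* if $\mathcal G=\mathcal H$.

The problem is *learnable* if there are maps $B_m:\mathcal Z^m\to\mathcal H$ with

$$\alpha_m:=\sup_D\big(\mathbb E_{S\sim D^m}L_D(B_m(S))-\mathsf{OPT}_D\big)\longrightarrow0.$$

This condition involves no attack. Empirical risk minimization satisfies it whenever uniform convergence holds.

We make the usual measurability assumptions in our upper bounds. Our lower bounds use only finitely supported distributions. We write $\mathsf{HD}$ for the Hamming distance between samples.

**Definition 2.1 (Risk under attack and best factor).** For a deterministic learner $A:\mathcal Z^n\to\mathcal G$ and an integer budget $b$, let

$$\mathsf{Risk}_b(A,D)=\mathbb E_{S\sim D^n,\ z\sim D}\Big[\sup_{S':\,\mathsf{HD}(S,S')\le b}\ell_{A(S')}(z)\Big].$$

A number $c\ge0$ is *achievable* at budgets $(b_n)$ if there are deterministic learners $A_n$ with

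$$\limsup_{n\to\infty}\ \sup_D\big(\mathsf{Risk}_{b_n}(A_n,D)-c\cdot\mathsf{OPT}_D\big)\le0.$$

The *best factor* is the infimum of the achievable numbers, with $\inf\emptyset=\infty$.

### 2.2 The Rounding Number

A *mixture* is a finitely supported distribution $\mu$ over $\mathcal H$. Its loss is $\ell_\mu(z)=\mathbb E_{h\sim\mu}\ell_h(z)$.

**Definition 2.2 (Rounding number).** A number $c\ge0$ is a *rounding factor on* $\mathcal Z'\subseteq\mathcal Z$ if, for every mixture $\mu$ and every $\delta>0$, some $g\in\mathcal G$ satisfies

$$\ell_g(z)\le c\,\ell_\mu(z)+\delta\qquad\text{for all }z\in\mathcal Z'.\tag{1}$$

The *rounding number* $\rho$ is the infimum of the rounding factors on $\mathcal Z$. We write $\rho_{\rm fin}$ for the infimum of the numbers that are rounding factors on every finite subset of $\mathcal Z$.

Clearly $\rho_{\rm fin}\le\rho$. We call $\mathcal G$ *closed* if $\{\ell_g:g\in\mathcal G\}$ is closed in the product topology of $[0,1]^{\mathcal Z}$. Every finite class is closed.

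**Lemma 2.3.** *If $\mathcal G$ is closed, then $\rho_{\rm fin}=\rho$.*

*Proof.* Fix $c>\rho_{\rm fin}$, a mixture $\mu$ and $\delta>0$. The set of loss functions of $\mathcal G$ is compact by Tychonoff's theorem. For each $z$, the inequality in (1) defines a closed subset of it. Any finitely many of these subsets intersect, so all of them do. ∎

### 2.3 Two Known Bounds

**Lemma 2.4 (Concentration of product measures; [Tal95, Proposition 2.1.1]).** *Let $D$ be a distribution over a finite set, and let $\mathcal C$ be a set of samples with $D^n(\mathcal C)>0$. Then*

$$\Pr_{S\sim D^n}[\mathsf{HD}(S,\mathcal C)>b]\le\frac{e^{-b^2/n}}{D^n(\mathcal C)}.$$

**Lemma 2.5 (Rademacher averages of VC classes; see [Ver18, Section 8.3]).** *There is a universal constant $K_0$ such that the following holds. Let $\mathcal F$ be a class of $\{0,1\}$-valued functions of VC dimension at most $d$, where $d\ge1$. For any points $u_1,\dots,u_t$ and independent uniform signs $\sigma_i$,*

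$$\mathbb E\sup_{\varphi\in\mathcal F}\Big|\sum_{i=1}^t\sigma_i\varphi(u_i)\Big|\le K_0\sqrt{dt}.$$

## 3 Attacks from Concentration and Fixed Points

The next theorem reverses an order of quantifiers. Its assumption is that every output does badly on *some* example. Its conclusion is that, under attack, the learner does badly on *almost every* test example.

**Theorem 3.1 (From one bad example to almost all).** *Let $z_1,\dots,z_k$ be distinct examples and let $v_1,\dots,v_k\ge0$. Suppose that for every $g\in\mathcal G$ there is an $i$ with $\ell_g(z_i)\ge v_i$. Then for every $n$ and every deterministic learner $A:\mathcal Z^n\to\mathcal G$, there is a distribution $D$ over $\{z_1,\dots,z_k\}$ such that, for all $b$,*

$$\mathsf{Risk}_b(A,D)\ge\sum_{i=1}^kD(z_i)\,v_i-k\,e^{-b^2/n}.$$

*Proof.* Partition the samples in $\{z_1,\dots,z_k\}^n$ into sets $\mathcal C_1,\dots,\mathcal C_k$. A sample $S$ belongs to $\mathcal C_i$ if $i$ is the smallest index with $\ell_{A(S)}(z_i)\ge v_i$.

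The map

$$D\longmapsto\big(D^n(\mathcal C_1),\dots,D^n(\mathcal C_k)\big)$$

sends the probability simplex to itself, and its coordinates are polynomials. By Brouwer's theorem, it has a fixed point $D$. Thus

$$D^n(\mathcal C_i)=D(z_i)\qquad\text{for all }i.\tag{2}$$

Fix $i$ with $D(z_i)>0$. Then $\mathcal C_i$ is nonempty, and so $v_i\le1$. When the test example is $z_i$, the adversary moves the sample into $\mathcal C_i$ if it can do so with $b$ replacements. This causes loss at least $v_i$.

The sample is independent of the test example. By Lemma 2.4 and (2), the adversary therefore fails with probability at most $e^{-b^2/n}/D(z_i)$. Hence

$$\mathsf{Risk}_b(A,D)\ge\sum_{i:\,D(z_i)>0}D(z_i)\,v_i\Big(1-\frac{e^{-b^2/n}}{D(z_i)}\Big)\ge\sum_iD(z_i)\,v_i-k\,e^{-b^2/n}.\qquad∎$$

**Remark 3.2 (The attack uses no outliers).** We may apply Lemma 2.4 inside $\mathrm{Supp}(D)^n$. So the adversary only needs to insert examples that have positive probability under $D$.

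## 4 The Best Factor of a Learning Problem

### 4.1 Budgets Above $\sqrt n$

**Theorem 4.1 (The best factor is the rounding number).** *Consider a learnable problem and budgets with $b_n/\sqrt n\to\infty$ and $b_n/n\to0$.*

1. ***Lower bound.*** *No $c<\rho_{\rm fin}$ is achievable.*
2. ***Upper bound.*** *Every $c>\rho$ is achievable.*

*In particular, if $\mathcal G$ is closed, then the best factor equals $\rho$.*

*Proof.* We first prove Part 1. Since $c<\rho_{\rm fin}$, there are examples $z_1,\dots,z_k$, a mixture $\mu$ and a number $\delta>0$ such that every $g\in\mathcal G$ violates (1) at some $z_i$. None of these depends on $n$.

Apply Theorem 3.1 with $v_i=c\,\ell_\mu(z_i)+\delta$. For every learner $A_n$, we obtain a distribution $D$ with

$$\begin{aligned}
\mathsf{Risk}_{b_n}(A_n,D)&\ge c\,\mathbb E_{h\sim\mu}L_D(h)+\delta-k\,e^{-b_n^2/n}\\
&\ge c\cdot\mathsf{OPT}_D+\delta-o(1).
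\end{aligned}$$

So $c$ is not achievable.

We now prove Part 2. Write $b=b_n$ and let $m=\lfloor\sqrt{n/b}\rfloor$. Then $m\to\infty$ and $mb/n\to0$.

Let $I$ be a uniformly random $m$-element subset of $[n]$, and let $S_I$ be the corresponding subsample. Define $\mu_S$ as the distribution of $B_m(S_I)$. This mixture is a deterministic function of $S$. The learner outputs some $A(S)\in\mathcal G$ with

$$\ell_{A(S)}(z)\le c\,\ell_{\mu_S}(z)+1/m\qquad\text{for all }z,$$

which exists because $c>\rho$.

Suppose $\mathsf{HD}(S,S')\le b$. The set $I$ contains a changed position with probability at most $mb/n$. So for every $z$,

$$\ell_{A(S')}(z)\le c\,\ell_{\mu_{S'}}(z)+\frac1m\le c\,\ell_{\mu_S}(z)+\frac{cmb}{n}+\frac1m.$$

The right side does not depend on $S'$. Each $S_I$ has distribution $D^m$, so taking expectations gives

$$\mathsf{Risk}_b(A,D)\le c\cdot\mathsf{OPT}_D+c\,\alpha_m+\frac{cmb}{n}+\frac1m.$$

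The last three terms tend to zero and do not depend on $D$. ∎

### 4.2 Budgets Below $\sqrt n$

At smaller budgets, the order of the examples provides randomness that the adversary cannot control. We extract it by von Neumann's pairing method and use it to perturb the empirical losses.

**Theorem 4.2 (Determinism is free below $\sqrt n$).** *If $\mathcal H\subseteq\mathcal G$ is finite and $b_n/\sqrt n\to0$, then the factor $1$ is achievable.*

*Proof.* Write $\mathcal H=\{h_1,\dots,h_k\}$ and $b=b_n$. Fix a measurable linear order on $\mathcal Z$. From the positions of the sample, form $k$ groups of $t=\lfloor n/(2k)\rfloor$ pairs, with all pairs disjoint.

Give a pair $(z,z')$ the value $1$, $0$ or $-1$ according as $z>z'$, $z=z'$ or $z<z'$. Let $T_i$ be the sum of the values in group $i$. The learner outputs a hypothesis $h_i$ that minimizes the score

$$s_i(S)=T_i+\sum_{z\in S}\ell_{h_i}(z).$$

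An attack changes each score by at most $3b$.

Let $\Delta=\max_i|s_i(S)/n-L_D(h_i)|$. Both terms of $s_i$ have variance at most $n$, and $\mathbb ET_i=0$. Hence $\mathbb E\Delta\le2k/\sqrt n$. Every output $h$ that the adversary can cause satisfies

$$L_D(h)\le\mathsf{OPT}_D+2\Delta+6b/n.\tag{3}$$

Let $\nu$ be the probability that two independent examples differ. Set $\nu_n=(b+1)/\sqrt n$, which tends to zero.

**Case 1: $\nu\le\nu_n$.** Two independent examples coincide with probability $1-\nu$, so some example $z_0$ has mass at least $1-\nu$. Thus $\ell_h(z_0)\le L_D(h)+\nu$ for every $h$. The test example differs from $z_0$ with probability at most $\nu$. By (3), the risk is at most

$$\mathsf{OPT}_D+2\,\mathbb E\Delta+6b/n+2\nu_n.$$

**Case 2: $\nu>\nu_n$.** Condition on the unordered contents of every pair and on all unpaired examples. This fixes the empirical losses. The variables $T_i$ are then independent, and $T_i$ is a sum of $N_i$ uniform signs, where $N_i$ counts the unequal pairs in group $i$.

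Since $N_i\sim\mathrm{Bin}(t,\nu)$, Chebyshev's inequality gives $\Pr[N_i<t\nu/2]\le4/(t\nu)$. A sum of $N\ge1$ uniform signs takes any given value with probability at most $1/\sqrt N$. So the probability that some two scores are within $6b$ of each other is at most

$$\frac{4k}{t\nu_n}+\frac{k^2(12b+1)}{\sqrt{t\nu_n/2}}=o(1).$$

Outside this event, no attack changes the output. By (3), the risk is at most $\mathsf{OPT}_D+o(1)$.

The bounds in both cases are uniform over $D$. ∎

## 5 The Optimal Constant for Binary Classification

We now obtain an additive term that is linear in $d\eta$, and we also allow a limited amount of randomness.

A learner with $M$ *seeds* is a tuple $(A_1,\dots,A_M)$ of deterministic learners, one of which is chosen uniformly at random. If the adversary sees the seed, the risk is $\frac1M\sum_s\mathsf{Risk}_b(A_s,D)$. If the seed is hidden, the adversary must use the same $S'$ for all seeds. Deterministic learners have $M=1$, and learners with $r$ random bits have $M=2^r$.

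**Theorem 5.1.** *Let $\mathcal H$ be a binary class of VC dimension $d$, with $1\le d<\infty$. Let $M\ge1$, $1\le b\le n$ and $\eta=b/n$.*

1. ***Upper bound, with a visible seed.*** *For every $\varepsilon\in(0,1]$, there is a learner with $M$ seeds whose risk on every $D$ is at most*
$$\Big(1+\frac1M+\varepsilon\Big)\mathsf{OPT}_D+K_1\frac{Md\eta}{\varepsilon^2},$$
*where $K_1$ is a universal constant.*

2. ***Lower bound, with a hidden seed.*** *For every learner with $M$ seeds, there is a distribution $D$ on which its risk is at least*
$$\max\Big\{\Big(1+\frac1M\Big)\mathsf{OPT}_D,\ \frac1M\Big\}-2e^{-b^2/n}.$$

For $C<1+1/M$, the maximum in Part 2 exceeds $C\cdot\mathsf{OPT}_D$ by a positive amount that depends only on $C$ and $M$. Taking $\eta$ small and then $n$ large rules out any guarantee $C\cdot\mathsf{OPT}_D+O(d\eta)$. For $M=1$, this recovers the lower bound of [HKM+22].

### 5.1 A Base Learner Without Logarithmic Factors

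The upper bound needs a learner for clean data whose factor is close to $1$ and whose additive term is $O(d/m)$. A high-probability bound of the following form, with extra logarithmic factors, appears in [HLZ24]. We only need a bound in expectation, and we include a full proof.

**Lemma 5.2.** *There is a universal constant $K$ such that, for every $m\ge1$, some deterministic and possibly improper learner $F_m$ satisfies, for every $D$,*

$$\mathbb E_{S\sim D^m}L_D(F_m(S))\le\Big(\sqrt{\mathsf{OPT}_D}+K\sqrt{d/m}\Big)^2.$$

Before proving the lemma, we show how to improve a given classifier.

**Claim 5.3.** *Given a classifier $f$ and $2k$ fresh examples, one can deterministically construct a classifier $f^+$ with*

$$\mathbb E\,L_D(f^+)\le\mathsf{OPT}_D+8K_0\sqrt{d\,L_D(f)/k}.$$

*Proof of Claim 5.3.* Define $e_h(x,y)=\mathbf 1[h(x)=y\ne f(x)]$. For binary labels,

$$\mathbf 1[h(x)\ne y]=\mathbf 1[f(x)\ne y]+\mathbf 1[h(x)\ne f(x)]-2e_h(x,y).\tag{4}$$

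The second term on the right needs no label. The third vanishes wherever $f$ is correct.

Let $U$ consist of the first $k$ examples. Let $V$ consist of the next $k-1$ examples together with the test example $(x,y)$. We write $\mathbb E_U$ and $\mathbb E_V$ for empirical averages.

To predict on $x$, choose $\hat h\in\mathcal H$ that minimizes

$$\Phi(h)=\mathbb E_V\mathbf 1[h\ne f]-2\,\mathbb E_Ue_h,$$

and set $f^+(x)=\hat h(x)$. The minimum is attained because $\Phi$ takes finitely many values. We break ties by a rule that depends only on $f$, on $U$, and on the multiset of instances in $V$. No label in $V$ is used.

The choice of $\hat h$ is symmetric in the $k$ i.i.d. examples of $V$. Therefore

$$\mathbb E\,L_D(f^+)=\mathbb E\big[\mathbb E_V\ell_{\hat h}\big].$$

Let $\Delta=\sup_h|\mathbb E_Ue_h-\mathbb E_Ve_h|$. By (4), every $h\in\mathcal H$ satisfies

$$\big|\mathbb E_V\ell_h-\mathbb E_V\ell_f-\Phi(h)\big|\le2\Delta.$$

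Hence $\mathbb E_V\ell_{\hat h}\le\mathbb E_V\ell_h+4\Delta$ for every $h$. Taking expectations and then the infimum over $h$ gives

$$\mathbb E\,L_D(f^+)\le\mathsf{OPT}_D+4\,\mathbb E\Delta.$$

It remains to bound $\mathbb E\Delta$. Write $U=(u_1,\dots,u_k)$. By symmetrization,

$$\mathbb E\Delta\le\frac2k\,\mathbb E\sup_h\Big|\sum_{i=1}^k\sigma_ie_h(u_i)\Big|.$$

Let $t$ be the number of examples in $U$ that $f$ misclassifies. Only these contribute to the sum. On them, $e_h(x,y)=\mathbf 1[h(x)=y]$, and these functions form a class of VC dimension at most $d$.

By Lemma 2.5, Jensen's inequality and $\mathbb Et=kL_D(f)$,

$$\mathbb E\Delta\le\frac{2K_0}{k}\,\mathbb E\sqrt{dt}\le2K_0\sqrt{d\,L_D(f)/k}.\qquad∎$$

*Proof of Lemma 5.2.* Let $a=8\sqrt8\,K_0$ and $K=\max\{\sqrt2\,a,\sqrt3\}$. Write $\tau=\mathsf{OPT}_D$, and let $R_m$ be the expected error of $F_m$. We use induction on $m$.

For $m\le3$, the claimed bound is at least $1$, so any learner works.

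For $m\ge4$, let $k=\lfloor m/4\rfloor\ge m/8$ and $m'=m-2k\ge m/2$. The learner $F_m$ runs $F_{m'}$ on the first $m'$ examples. It then applies Claim 5.3 to the result, using the other $2k$ examples. By Jensen's inequality and the induction hypothesis,

$$\begin{aligned}
R_m&\le\tau+a\sqrt{d/m}\,\sqrt{R_{m'}}\\
&\le\tau+a\sqrt{\tau d/m}+\sqrt2\,aK\,d/m\\
&\le\big(\sqrt\tau+K\sqrt{d/m}\big)^2.\qquad∎
\end{aligned}$$

### 5.2 Proof of Theorem 5.1

We first prove Part 1. Let

$$\gamma=\frac\varepsilon8,\qquad m=\Big\lfloor\frac{\gamma}{(M+1)\eta}\Big\rfloor.$$

If $m=0$, then $M\eta>\varepsilon/16$, and the claimed bound exceeds $1$ as long as $K_1\ge16$. Otherwise, $1\le m\le n$ and $m\ge\gamma/(4M\eta)$.

**The learner.** Let $p_S(x)$ be the average of $F_m(S_I)(x)$ over all $m$-element sets $I\subseteq[n]$. For $s\in[M]$, define

$$A_s(S)(x)=\mathbf 1\Big[p_S(x)\ge\frac{s}{M+1}\Big].$$

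Let $q_S(x,y)=|p_S(x)-y|$ be the fraction of incorrect votes. If $\mathsf{HD}(S,S')\le b$, then at most an $m\eta$ fraction of the sets $I$ contain a changed position. Thus

$$|q_{S'}(x,y)-q_S(x,y)|\le m\eta\le\frac{\gamma}{M+1}.\tag{5}$$

**Counting vulnerable seeds.** Fix $S$ and $(x,y)$. Let $j$ be the number of seeds for which the adversary can cause a mistake, possibly with a different $S'$ for each seed. Suppose $j\ge1$.

- If $y=0$, one of these seeds has $s\ge j$. The attack on it gives $p_{S'}(x)\ge j/(M+1)$.
- If $y=1$, one of these seeds has $s\le M+1-j$. The attack on it gives $p_{S'}(x)<1-j/(M+1)$.

In both cases $q_{S'}(x,y)\ge j/(M+1)$. By (5),

$$q_S(x,y)\ge\frac{j-\gamma}{M+1}\ge\frac{(1-\gamma)j}{M+1}.$$

Rearranging gives the following inequality, which also holds when $j=0$:

$$\frac jM\le\frac{1+1/M}{1-\gamma}\,q_S(x,y).\tag{6}$$

**Taking expectations.** The expectation of $j/M$ is the risk with a visible seed. By Lemma 5.2 and the inequality $(u+v)^2\le(1+\gamma)u^2+(1+1/\gamma)v^2$,

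$$\mathbb E\,q_S(x,y)\le(1+\gamma)\mathsf{OPT}_D+\frac{2K^2d}{\gamma m}\le(1+\gamma)\mathsf{OPT}_D+\frac{8K^2Md\eta}{\gamma^2}.$$

Since $\gamma\le1/8$,

$$\Big(1+\frac1M\Big)\frac{1+\gamma}{1-\gamma}\le\Big(1+\frac1M\Big)(1+3\gamma)\le1+\frac1M+\varepsilon.$$

The coefficient in (6) is at most $3$, so the additive term is $O(Md\eta/\varepsilon^2)$. This proves Part 1.

We now prove Part 2. Averaging the $M$ outputs gives one deterministic learner whose predictions lie in $\{0,1/M,\dots,1\}$. Under the loss $|g(x)-y|$, its risk equals the risk of the original learner with a hidden seed.

Since $d\ge1$, there is a point $x$ on which $\mathcal H$ takes both labels. Let $z_0=(x,0)$ and $z_1=(x,1)$. If $g(x)=0$, then $\ell_g(z_1)=1$. Otherwise, $\ell_g(z_0)\ge1/M$.

Theorem 3.1 therefore gives a distribution $D$ over $\{z_0,z_1\}$ on which the risk is at least

$$\frac{D(z_0)}M+D(z_1)-2e^{-b^2/n}.$$

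The sum of the first two terms is at least $1/M$. It is also at least $(1+1/M)\mathsf{OPT}_D$, because $\mathsf{OPT}_D=\min\{D(z_0),D(z_1)\}$. ∎

## 6 Exact Factors for Other Learning Problems

Throughout this section, the budgets satisfy $b_n/\sqrt n\to\infty$ and $b_n/n\to0$. By Theorem 4.1, it suffices to compute rounding numbers.

### 6.1 Proper Classification

A set of labeled examples is *realizable* if some $h\in\mathcal H$ classifies all of them correctly. Let $\kappa(\mathcal H)$ be the supremum of the sizes of finite, inclusion-minimal unrealizable sets. For closed classes, this is the dual Helly number of [BHMZ20].

**Corollary 6.1.** *For proper learning of a closed class of finite VC dimension, the best factor is $\kappa(\mathcal H)$.*

*Proof.* Let $\{z_1,\dots,z_k\}$ be a minimal unrealizable set. For each $i$, some hypothesis $h_i$ errs on $z_i$ and on no other member of the set. The uniform mixture of $h_1,\dots,h_k$ has loss $1/k$ on each $z_i$. Every single hypothesis has loss $1$ on some $z_i$. Hence $\rho_{\rm fin}\ge k$. This direction does not use closedness.

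Conversely, suppose that $\kappa=\kappa(\mathcal H)$ is finite. Fix a mixture $\mu$ and a finite set $\mathcal Z'$, and let

$$\mathcal R=\{z\in\mathcal Z':\ell_\mu(z)<1/\kappa\}.$$

By a union bound, any $\kappa$ or fewer members of $\mathcal R$ are classified correctly by some hypothesis in the support of $\mu$. So $\mathcal R$ contains no minimal unrealizable set, and some $g\in\mathcal H$ is correct on all of $\mathcal R$. This $g$ satisfies $\ell_g\le\kappa\,\ell_\mu$ on $\mathcal Z'$. Thus $\rho_{\rm fin}\le\kappa$, and Lemma 2.3 completes the proof. ∎

Halfspaces do not form a closed class, so we bound $\rho$ directly by the usual centerpoint argument.

**Corollary 6.2.** *For proper learning of the halfspaces $x\mapsto\mathbf 1[\langle w,x\rangle+w_0\ge0]$ in $\mathbb R^d$, the best factor is $d+2$.*

*Proof.* Label the $d+1$ vertices of a simplex by $0$ and its centroid by $1$. These $d+2$ examples are unrealizable, and they become realizable when any one of them is removed. Hence $\rho_{\rm fin}\ge d+2$.

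For the upper bound, view a mixture $\mu$ as a distribution over finitely many parameter vectors in $\mathbb R^{d+1}$. Call a subset of its support *large* if its mass exceeds $1-1/(d+2)$. Any $d+2$ large subsets share a point. By Helly's theorem, some parameter vector $g$ lies in the convex hull of every large subset.

Suppose $\ell_\mu(z)<1/(d+2)$. The parameter vectors that classify $z$ correctly form a convex set that contains a large subset. So $g$ classifies $z$ correctly. Thus $\ell_g\le(d+2)\ell_\mu$ everywhere, and $\rho\le d+2$. ∎

**Remark 6.3 (An explicit attack).** Apply Theorem 3.1 to the $d+2$ examples above, with all $v_i=1$. For every deterministic proper learner of halfspaces, it gives a distribution with $\mathsf{OPT}_D\le1/(d+2)$. On this distribution, $\lceil\sqrt{n\ln((d+2)/\gamma)}\rceil$ replacements raise the error to at least $1-\gamma$.

### 6.2 List Prediction

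In list prediction, the benchmark hypotheses predict single labels, while the learner predicts a set of at most $k$ labels. The learner errs if the true label is not in this set. The case $k=1$ is ordinary multiclass classification.

**Corollary 6.4.** *Suppose that $\mathcal H$ is learnable and takes at least $k+1$ distinct labels at some point. Then the best factor for lists of size $k$ is $1+1/k$.*

*Proof.* Given a mixture $\mu$, predict at each $x$ the $k$ most likely labels under $\mu$. An omitted label $y$ has probability at most $1/(k+1)$, so $\ell_\mu(x,y)\ge k/(k+1)$. Hence $\rho\le1+1/k$.

For the lower bound, take the uniform mixture of $k+1$ hypotheses that have distinct labels at one point. It has loss $k/(k+1)$ on each of the corresponding $k+1$ examples, while every list misses one of them. Hence $\rho_{\rm fin}\ge1+1/k$. ∎

### 6.3 Principal Component Analysis

Let $\mathcal Z$ be the unit sphere of $\mathbb R^d$, with $d>k$. Let $\mathcal H=\mathcal G$ be the orthogonal projections of rank $k$, with loss $\ell_\Pi(z)=\|z-\Pi z\|^2$. These loss functions form a compact set in the supremum norm. So the problem is learnable and the class is closed.

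**Corollary 6.5.** *The best factor for rank-$k$ principal component analysis is $k+1$.*

*Proof.* Given a mixture $\mu$, let $P=\mathbb E_{\Pi\sim\mu}\Pi$. Then $\ell_\mu(z)=z^\top(I-P)z$. The eigenvalues of $P$ lie in $[0,1]$ and sum to $k$, so its $(k+1)$-st largest eigenvalue is at most $k/(k+1)$.

The projection $\Pi^*$ onto the span of $k$ top eigenvectors of $P$ therefore satisfies

$$I-\Pi^*\preceq(k+1)(I-P).$$

Hence $\rho\le k+1$.

For the lower bound, let $E$ be the span of the first $k+1$ coordinate vectors. Let $\mu$ be uniform over the projections onto the spans of $k$ of these vectors. Then $\ell_\mu=1/(k+1)$ on every unit vector of $E$. Every rank-$k$ projection vanishes on some unit vector of $E$ and has loss $1$ there. Hence $\rho\ge k+1$. ∎
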